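# Expected Utility in Temporal Action-Graph Games: A Short Proof of Tractability for Bounded Interfaces and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Leyton-Brown and Pfeffer showed that expected utility in a temporal action-graph game (TAGG) is computable in time polynomial in the sizes of the game and the behavior strategy profile, provided that each time step has boundedly many effective variables and its chance variables have bounded treewidth. Their proof transforms a Bayesian network twice and then develops a specialized inference algorithm. We give a simpler proof of the full theorem. Using one running tally of the actions chosen, we write each payoff term as a sum of products. We then exhibit a tree decomposition on which ordinary variable elimination evaluates this sum.

## 1 Introduction

Many computations on games, including the search for best responses and equilibria, repeatedly evaluate expected utility. When a game is given compactly, we want this evaluation to be polynomial in the compact description. Multiagent influence diagrams [11] describe dynamic games through independencies between variables. *Temporal action-graph games* (TAGGs), due to Jiang, Leyton-Brown and Pfeffer [9], also capture situations in which only the number of players choosing an action matters.

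**Example 1:** Food trucks enter a town over $T$ days. Each settles in one of three squares, after seeing the previous day's truck counts and demand forecast. Every evening a probabilistic model of small treewidth turns the counts and the old forecast into a new forecast. A truck's profit depends on the final forecast and the final count in its square.

Every decision in this game can affect every payoff, yet only three counts and one forecast pass from each day to the next. The main theorem of [9], their Theorem 15, says that expected utility is computable in polynomial time in such games. It assumes constant bounds on the number of *effective variables* passed between time steps, and on the treewidth of the chance variables within each step.

The only earlier proof we know of is the one in [9]. It rewires a Bayesian network (BN) with a chain of counters for each action, and rewires it again with copy variables to obtain a Markov property. It then uses d-separation to adapt the interface algorithm for dynamic BNs. Finally, it factors each transition probability into three conditional distributions, and gives separate inference procedures for decisions and for chance variables.

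In this paper we replace that argument by one identity, equation (2), and one explicit tree decomposition, Lemma 8. We need no copy variables, d-separation, transition probabilities or specialized algorithm. The proof is self-contained apart from two standard facts about tree decompositions, stated in Section 2.3. What we simplify is the proof; we do not claim a faster algorithm.

The ingredients have precedents. Accumulator chains come from work on causal independence [6; 7] and are used in [9]. Updating a vector of counts one player at a time is the basis of Jiang and Leyton-Brown's algorithm for static action-graph games [8]. Joining decompositions of time slices along their interfaces is standard for dynamic BNs [10; 3; 12; 1]. Splitting a payoff according to the chosen action appears in [9, Section 3.3]. Our contribution is to combine these ideas so that the hypotheses of [9] yield a single decomposition of the whole sum.

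## 2 Representation

### 2.1 TAGGs and strategies

We recall the model of [9].

**Definition 2:** A *TAGG* has a set of players, a duration $T$, a set $\mathcal A$ of actions, and the following components.

1. A set $\mathcal D$ of *decisions*. A decision $D$ belongs to one player. It has a time $t(D)\in\{1,\dots,T\}$, a nonempty action set $\mathrm{Dom}[D]\subseteq\mathcal A$, and payoff times $\mathrm{pt}(D)\subseteq\{t(D),\dots,T\}$. Its parents, or *observations*, may be actions, and decisions and chance variables of strictly earlier times.
2. A set of *chance variables*. A chance variable $X$ has a time $t(X)\in\{0,\dots,T\}$, a finite domain, and a conditional probability table. Its parents may be actions, and chance variables of time at most $t(X)$. The parent relation on chance variables is acyclic.
3. A *utility function* $U_A^\tau$ for each $A\in\mathcal A$ and $1\le\tau\le T$. Its arguments, or parents, may be actions, and chance variables of time at most $\tau$.

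The *count* $B^\tau$ is the number of decisions up to time $\tau$ at which action $B$ is chosen. In particular, $B^0=0$. An action $B$ stands for $B^{t(D)-1}$ as a parent of $D$, for $B^{t(X)}$ as a parent of $X$, and for $B^\tau$ as a parent of $U_A^\tau$.

A *behavior strategy profile* $\boldsymbol\sigma$ gives each decision $D$ a table $\sigma^D$, which specifies a distribution on $\mathrm{Dom}[D]$ for each assignment to the parents of $D$.

As in [9], all tables are explicit, with counts ranging over $\{0,\dots,|\mathcal D|\}$. Let $N$ be the combined size of the TAGG and $\boldsymbol\sigma$. Then $T$, $|\mathcal D|+1$, all domain sizes and all table sizes are at most $N$.

### 2.2 Expected utility

**Definition 3:** The *induced BN* has the decisions, chance variables, counts and utilities as its variables. The count $B^\tau$ is determined by its parents, which are the decisions of time at most $\tau$ whose action sets contain $B$. All other variables have the parents and tables given above. The *expected utility* of player $j$ is

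$$
\mathrm{EU}^{\boldsymbol\sigma}[j]=\sum_{D\text{ of }j}\ \sum_{t'\in\mathrm{pt}(D)}\ \sum_{A\in\mathrm{Dom}[D]}E\big[\mathbf 1\{D=A\}\,U_A^{t'}\big]. \tag{1}
$$

We call each of the polynomially many summands a *payoff term*.

### 2.3 Tree decompositions

A *factor* is a real function of some finite-valued variables. A *tree decomposition* for a collection of factors is a tree whose nodes are labeled by sets of variables, called *bags*, with two properties.

- **Covering.** The arguments of each factor lie together in some bag.
- **Connectedness.** The bags containing any given variable form a nonempty subtree.

The next lemma is ordinary variable elimination (see, e.g., [5]).

**Lemma 4:** *Suppose we are given $p$ factors and a tree decomposition with $b$ bags, each having at most $M$ joint assignments. Then the sum, over all assignments, of the product of the factors can be computed with $O(M(p+b))$ arithmetic operations and factor evaluations.*

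**Proof.** Take a leaf bag $P$ with neighbor $P'$. The variables of $P\setminus P'$ occur in no other bag, so every factor involving them has all its arguments in $P$. Multiply these factors, sum out $P\setminus P'$, and replace them by the resulting table on $P\cap P'$. Delete $P$ and repeat. At the last bag, sum directly. Each original or new factor is used once, at cost $O(M)$. ∎

A tree decomposition of a graph is defined in the same way, with edges in place of factors. Its *width* is its largest bag cardinality minus one, and the *treewidth* of the graph is the least possible width. We use two standard facts. Every clique lies in some bag. For fixed $w$, a decomposition of width at most $w$ can be found in polynomial time whenever one exists [2].

## 3 Computing Expected Utility

By (1), it suffices to compute one payoff term. We therefore fix $D$, $t'$ and $A$.

### 3.1 Stating the hypotheses

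We first recall the two quantities that [9] assumes to be bounded.

**Definition 5:** The graph $G^\tau$ is the moral graph of the network of chance variables of time $\tau$. That is, each such variable and its chance parents of time $\tau$ are joined into a clique.

The *effective variables* are defined on a modified induced BN. Add a node $u$ with parents $D$ and all $U_B^{t'}$ for $B\in\mathrm{Dom}[D]$. For $\tau\ge1$, let $B^\tau$ depend on $B^{\tau-1}$ and, through intermediate nodes, on the time-$\tau$ decisions that can choose $B$. Route each edge that skips time steps through copies of its tail, one for each skipped step. For $0\le\tau<t'$, the set $\mathbf V^\tau$ consists of the time-$\tau$ ancestors of $u$ that have a child at time $\tau+1$. Finally, $\mathbf V^{t'}=\{u\}$.

The modified network serves only to state the original hypothesis. We work with two sets that can be read directly from the induced BN.

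**Definition 6:** A variable is *relevant* if it is $D$, an ancestor of $D$, or an ancestor of $U_A^{t'}$ in the induced BN. Let $K$ be the set of actions that have a relevant count. Let $\mathbf L^\tau$ be the set of decisions and chance variables of time at most $\tau$ that are parents of a relevant decision or chance variable of time greater than $\tau$.

All relevant variables have time at most $t'$, so $\mathbf L^{t'}=\emptyset$. In Example 1, $K$ has at most three elements, and $\mathbf L^\tau$ contains at most the current forecast.

**Lemma 7:** *We have $|K|\le|\mathbf V^0|$, and $|\mathbf L^\tau|\le|\mathbf V^\tau|$ for $0\le\tau\le t'$.*

**Proof.** The modifications preserve ancestry, so every relevant variable is an ancestor of $u$. If $B^\tau$ is relevant, the chain $B^0\to B^1\to\cdots$ shows that $B^0\in\mathbf V^0$. If $Y\in\mathbf L^\tau$, then $Y$ or its time-$\tau$ copy is in $\mathbf V^\tau$. ∎

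### 3.2 Keeping one running tally

List the relevant decisions as $D_1,\dots,D_m$ in order of time, breaking ties arbitrarily. Let $m(\tau)$ be the number of them with time at most $\tau$. For an action $B$, let $e(B)\in\{0,1\}^K$ be its unit vector if $B\in K$, and zero otherwise.

Introduce *tally variables* $S_1,\dots,S_m$ ranging over $\{0,\dots,m\}^K$, and a variable $S_0$ whose only value is zero. Define one factor for each relevant decision, one for each relevant chance variable, and one for the payoff:

$$
\begin{aligned}
f_i&=\sigma^{D_i}(D_i\mid\text{parents})\cdot\mathbf 1\{S_i=S_{i-1}+e(D_i)\},\\
g_X&=\Pr(X\mid\text{parents}),\\
h&=\mathbf 1\{D=A\}\cdot U_A^{t'}(\text{parents}).
\end{aligned}
$$

In these factors, each count $B^\tau$ among the parents is replaced by coordinate $B$ of $S_{m(\tau)}$. Then

$$
E\big[\mathbf 1\{D=A\}\,U_A^{t'}\big]=\sum\ h\,\prod_i f_i\,\prod_X g_X, \tag{2}
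$$

where the sum runs over all assignments to the tallies and to the relevant decisions and chance variables.

To verify (2), note that the indicators force $S_i=e(D_1)+\dots+e(D_i)$. If $B^\tau$ is relevant, so is every decision that can contribute to it. Hence coordinate $B$ of $S_{m(\tau)}$ is the true value of $B^\tau$. Since the relevant variables are closed under taking parents, the product of their table entries is their joint probability. This proves (2).

### 3.3 Joining the time steps

**Lemma 8:** *Fix constants $k$ and $w$. Suppose that $|K|\le k$ and that, for $0\le\tau\le t'$, we have $|\mathbf L^\tau|\le k$ and $G^\tau$ has treewidth at most $w$. Then in polynomial time we can construct a tree decomposition for the factors of (2) in which every bag has at most $N^{6k+w+3}$ assignments.*

**Proof.** Let $\mathbf W^\tau=\mathbf L^\tau\cup\{S_{m(\tau)}\}$ and $\mathbf W^{-1}=\emptyset$. Let $\mathbf Q$ consist of $D$ and the chance parents of $U_A^{t'}$. For $\tau=0,\dots,t'$, build *block* $\tau$ as follows.

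1. Take a decomposition of $G^\tau$ of width at most $w$, and erase the irrelevant variables from its bags. Use one empty bag if $G^\tau$ is empty.
2. If there are relevant decisions at time $\tau$, attach by one edge the path of bags $\{S_{i-1},D_i,S_i\}$ with $t(D_i)=\tau$, in order of $i$.
3. Add $\mathbf W^{\tau-1}\cup\mathbf W^\tau\cup\mathbf Q$ to every bag.

Join each block to the next by one arbitrary edge. The result is a tree.

*Covering.* A factor $f_i$ of time $\tau$ has its arguments in $\{S_{i-1},D_i,S_i\}\cup\mathbf W^{\tau-1}$. A factor $g_X$ of time $\tau$ has its arguments in a clique of $G^\tau$ together with $\mathbf W^{\tau-1}\cup\mathbf W^\tau$. The arguments of $h$ lie in $\mathbf Q\cup\mathbf W^{t'}$.

*Connectedness.* Give $S_i$ the time of $D_i$, and give $S_0$ time $0$. Steps 1 and 2 use only variables of time $\tau$, apart from $S_{m(\tau-1)}\in\mathbf W^{\tau-1}$. Members of $\mathbf Q$ are in every bag, so consider a variable $Y\notin\mathbf Q$ of time $r$. By the definitions of $\mathbf L^\tau$ and $m(\tau)$, the set $\{\tau:Y\in\mathbf W^\tau\}$ is either an interval $\{r,\dots,r'\}$ or empty.

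- If it is an interval, $Y$ is in every bag of the consecutive blocks $r,\dots,\min(r'+1,t')$, and in no other bag.
- If it is empty, $Y$ occurs only in block $r$. There it occupies either a subtree of the tree from step 1 or at most two adjacent bags from step 2.

*Size.* A tally has at most $N^k$ values, so each $\mathbf W^\tau$ has at most $N^{2k}$ assignments. The set $\mathbf Q$ has at most $N^2$, because the table of $U_A^{t'}$ lists every assignment to its chance parents. Before step 3, a bag has at most $\max(N^{w+1},N^{2k+1})$ assignments. Multiplying gives the bound. ∎

**Theorem 9:** *Fix constants $k$ and $w$. Let a TAGG, a behavior strategy profile $\boldsymbol\sigma$ and a player $j$ be given. Suppose that, for every payoff term of $j$ and every $0\le\tau\le t'$, we have $|\mathbf V^\tau|\le k$ and $G^\tau$ has treewidth at most $w$. Then $\mathrm{EU}^{\boldsymbol\sigma}[j]$ is computable in time polynomial in the sizes of the TAGG and $\boldsymbol\sigma$. The same holds if the bound on $|\mathbf V^\tau|$ is replaced by $|K|,|\mathbf L^\tau|\le k$.*

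**Proof.** By Lemma 7, the first hypothesis implies the second. Apply Lemma 4 to the decomposition of Lemma 8 to evaluate (2), and add the payoff terms as in (1).

For rational input, the bit complexity is also polynomial. Multiply each of the $p$ factors by the product $q$ of all input denominators, and divide the result by $q^p$. Every intermediate value is then a sum of at most $2^{\mathrm{poly}(N)}$ products of at most $p$ integers of $O(N)$ bits each. ∎

The first assertion of Theorem 9 is Theorem 15 of [9].

## 4 Interpreting the Hypotheses

The proof is now complete. Two remarks show that the conventions in Definition 5 lose none of the strength of the original statement.

**Moralization.** We took the treewidth of a BN to mean that of its moral graph, as is usual. Theorem 9 remains true if $G^\tau$ is instead obtained by merely forgetting edge directions. The reason is the familiar one that a large parent set is paid for by its table (see, e.g., [4]).

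Given a decomposition of this smaller graph of width at most $w$, add to each bag the time-$\tau$ chance parents of its original members. A variable $Y$ now occupies the bags that held $Y$ or a child of $Y$. These form a subtree, since each child shared a bag with $Y$. Each variable lies in a common bag with all its time-$\tau$ chance parents. Each bag is covered by at most $w+1$ explicit tables, and so has at most $N^{w+1}$ assignments. The proof of Lemma 8 needs no other property of the tree in step 1.

**Counts at time zero.** The set $\mathbf V^0$ includes the counts $B^0$ that are ancestors of $u$, although these are constant. This agrees with [9], where $B^0$ is a parent of $B^1$. If they were omitted, the hypotheses would admit a #P-hard problem.

To see this, take a 3-CNF formula and let $T=1$. For each Boolean variable, let one player choose uniformly between two private actions. Let a chain of deterministic binary chance variables at time 1 check the clauses in turn, each reading its predecessor and at most three counts. Pay one further player, who has a single action, the last value of the chain. The game has polynomial size, $G^1$ is a path, and $\mathbf V^0$ contains only counts. That player's expected utility is the fraction of satisfying assignments, which is #P-hard to compute [13].

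## 5 Conclusions

We have given a short proof that expected utility in TAGGs is computable in polynomial time when the number of effective variables and the treewidth of the chance variables are bounded at every time step. A running tally turns the decisions of each step into a path, and the chance variables of that step already have a tree decomposition. Adding the shared variables to every bag joins these pieces into one tree, on which ordinary variable elimination suffices.
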